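# Register Width versus Output Radius in Asynchronous Self-stabilizing Linear Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can track the solution of a linear system $Wu=v$ while its readings keep changing. Hoch, Bickson and Dolev showed that for normalized diagonally dominant $W$ the Jacobi iteration does so in a self-stabilizing manner: if the readings stay within $\delta$ of $v$, the outputs approach a cube around $u$. No algorithm can guarantee a cube of radius less than $\delta\|W^{-1}\|_\infty$.

We ask how much communication this minimal radius requires. We consider asynchronous linear algorithms with fixed, precomputed coefficients, on connected networks of $n$ nodes with two-way links, and count the real numbers in a link register. Up to polylogarithmic factors, the worst-case answer is $\sqrt n$. This many numbers suffice for every invertible system, and are necessary for some diagonally dominant systems of degree four. For planar networks of bounded degree the answer is $n^{1/3}$, in the same sense.

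The lower bound extends to approximation. On some systems, arbitrarily close to diagonally dominant, the synchronous Jacobi iteration attains the minimal radius with one number per link. On the same systems, every asynchronous linear algorithm with $d$ numbers per register exceeds that radius by a factor of at least $n^{1/4}/(\sqrt d\log^8 n)$.

## 1 Introduction

Calibrating sensors against their neighbors leads to a sparse linear system $Wu=v$, in which node $i$ measures $v_i$ and has to report $u_i$. Measurements fluctuate, so the computation never ends, and it should recover from any corruption of its state. Hoch, Bickson and Dolev [17] formalized this setting. They analyzed a synchronous and an asynchronous form of the Jacobi iteration, SS-Iterative and Async-SS-Iterative, and obtained essentially the same bound on the output radius for both.

Two remarks in [17] motivate our work. One is that there is a minimal radius which cannot be improved. The other is that $W^{-1}$ could be made part of the code, at the price of communication between distant nodes. Relaying all readings to all nodes does attain the minimal radius, but it puts up to $n$ numbers on a link, where Jacobi puts one. We therefore ask: "How many numbers must a link carry for a linear iteration to attain the minimal radius?"

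The difficulty is cancellation. A reading may reach a node along several routes whose contributions nearly cancel. In an asynchronous run these routes can deliver values read at different times, and then the contributions add up.

We answer the question, up to polylogarithmic factors, for asynchronous linear algorithms with fixed coefficients on connected networks with two-way links. Call the number of reals in a register the *width*.

- For every invertible system, width $O(\sqrt n\log^2n)$ gives every node its own minimal radius (Theorem 1).
- For some diagonally dominant systems of degree four, the minimal radius requires width $\sqrt n/\log^{16}n$ (Theorem 3).
- On some systems where synchronous Jacobi is optimal at every node, width $d$ loses a factor of $n^{1/4}/(\sqrt d\log^8n)$ at some node. These systems can be diagonally dominant. If dominance may fail by any fixed margin, the loss also appears in the largest radius over all nodes (Theorem 2).
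- On planar networks of bounded degree, the worst-case width for the minimal radius is $n^{1/3}$, up to polylogarithmic factors (Theorems 4 and 5).

The lower bounds allow any finite amount of local memory, and coefficients that depend on the whole system.

Other works on asynchronous iterations mostly analyze a given method. Convergence for a fixed input is studied in [9, 4], and convergence rates in [3, 7]. The extended version [5] of [17] adds Gaussian inputs. Closest to our algorithm is the tree representation of matrices in [16]. Used on one spanning tree, it bounds the width by the largest cut that a tree edge induces in the network, which is $\Omega(n)$ on bounded-degree expanders. Closest to our lower bound are results on cancellation-free circuits [6, 12]. We know of no earlier bound for this problem that is sublinear on all networks, and of no earlier lower bound.

Section 2 sets up the model. Section 3 describes the algorithm SS-Trees, and Section 4 analyzes it. Section 5 proves the lower bounds, Section 6 treats planar networks, and Section 7 discusses the results.

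## 2 Model and Problem Definition

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. A *system on $G$* is an invertible real matrix $W$ with $W_{ij}=0$ for distinct non-adjacent $i,j$. We write $M[P,J]$ for a submatrix, and $\partial S$ for the set of links with exactly one end in $S$. Logarithms are to base 2.

When the diagonal of $W$ has no zeros, put $A=\operatorname{diag}(W)^{-1}$ and $B=\mathrm{Id}-AW$. SS-Iterative is the synchronous iteration
$$O(t+1)=AI(t+1)+BO(t),$$
where $I$ and $O$ are the vectors of inputs and outputs. The system is *normalized diagonally dominant* if $\|A\|_\infty\le1$ and $\|B\|_\infty<1$.

We use the shared-memory model of [17]. For each ordered pair of neighbors there is a register $R_{ij}$, written by $i$ and read by $j$. A register is read or written in one atomic step. A run starts from an arbitrary configuration, and is *fair* if every node takes infinitely many steps.

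**Definition 1.** In a **linear algorithm of width $d$**, each register holds at most $d$ reals. Each node $i$ has finitely many real variables, including its output $O_i$, and loops over a fixed finite list of instructions. An instruction does one of the following:

- copies the input $I_i$ or an incoming register into variables;
- copies variables into an outgoing register;
- applies a fixed linear map to the variables.

The algorithm must forget its initial state: when all inputs are zero, all variables and registers tend to zero in every fair run.

The code of a node may depend on all of $G$ and $W$. A run is divided into *rounds*, each a shortest segment in which every node executes its loop from the first instruction to the last. An input sequence is *$\delta$-bounded around $v$* if $\|I(t)-v\|_\infty\le\delta$ at all times.

**Definition 2.** The **gain** $g_i$ of node $i$ is the infimum of the numbers $g$ such that
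$$\limsup_{t\to\infty}|O_i(t)-(W^{-1}v)_i|\le g\delta$$
for all $v$, all $\delta\ge0$, and all fair runs whose input is $\delta$-bounded around $v$. The **minimal gain** is $g_i^*=\sum_j|W^{-1}[i,j]|$.

Every algorithm has $g_i\ge g_i^*$. Indeed, suppose $g_i$ is finite, and hold the input at the sign pattern of row $i$ of $W^{-1}$. The case $\delta=0$ shows that $O_i\to g_i^*$, and this input is also 1-bounded around $0$.

The radius of the output cube is $\delta\max_ig_i$, so it is at least $\delta\|W^{-1}\|_\infty$. An algorithm *attains the minimal radius* if $\max_ig_i=\|W^{-1}\|_\infty$.

## 3 The Proposed Solution

We let each reading reach each node along exactly one route. Readings that share a route are compressed together.

**Definition 3.** A **task** is a triple $(P,J,T)$, where $P,J\subseteq V$ and $T$ is a tree in $G$ containing $P\cup J$. A **plan** is a set of tasks such that every pair $(x,y)$ of distinct nodes lies in $P\times J$ for exactly one task.

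A task delivers the contribution of the inputs in $J$ to the outputs in $P$. Removing an edge $\{i,j\}$ splits $T$ into node sets $S_{ij}\ni i$ and $S_{ji}\ni j$. Let $Q_{ij}$ be the column space of
$$W^{-1}[\,P\cap S_{ji},\;J\cap S_{ij}\,].$$
For each task that uses this edge, $R_{ij}$ stores a vector $M_{ij}\in Q_{ij}$ by its coordinates in a fixed basis. We call $\dim Q_{ij}$ the *load* of the task on $R_{ij}$. The width is the largest total load on a register.

```
Algorithm SS-Trees                                  /* code of node i */

01: Forever do:
02:    read I_i and all incoming registers;

       /* k ranges over the neighbors of i in the tree of the task */
03:    for each task (P,J,T) and each neighbor j of i in T:
04:       M_ij := [i ∈ J]·I_i·(column i of W^{-1}) + Σ_{k≠j} M_ki,
                  with every term restricted to P ∩ S_ji;
05:    for each neighbor j: write all the vectors M_ij to R_ij;

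06:    O_i := W^{-1}[i,i]·I_i + Σ_{tasks with i ∈ P} Σ_k M_ki(i);
07: od.
```
**Fig. 1.** The algorithm defined by a plan.

*Remark 1.* For $k\ne j$ we have $S_{ki}\subseteq S_{ij}$ and $S_{ji}\subseteq S_{ik}$, so restriction maps $Q_{ki}$ into $Q_{ij}$. Line 04 is therefore a well-defined linear map on coordinates, whatever the registers contain.

## 4 Analysis of SS-Trees

**Lemma 1.** *For every plan, SS-Trees is a linear algorithm. If the input is $\delta$-bounded around $v$, then from the end of round $n$ on, $|O_i-(W^{-1}v)_i|\le g_i^*\delta$ for all $i$.*

*Proof.* Fix a task. We claim that from the end of round $|S_{ij}|$ on, the stored vector has the form
$$M_{ij}=\sum_{y\in J\cap S_{ij}}\tilde I_y\,W^{-1}[P\cap S_{ji},y],$$
where each $\tilde I_y$ is a value taken by $I_y$ during the run.

We use induction on $|S_{ij}|$. This set is the disjoint union of $\{i\}$ and the smaller sets $S_{ki}$ with $k\ne j$. The complete iteration of $i$ in round $|S_{ij}|$ thus reads vectors $M_{ki}$ of the claimed form, and writes a vector of the claimed form. So does every later iteration.

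Since $|S_{ij}|\le n-1$, Definition 3 gives $O_i=\sum_yW^{-1}[i,y]\tilde I_y$ from the end of round $n$ on. The bound follows. If all inputs are zero, all variables and registers are zero by then. ∎

It remains to find a plan of small width. We need two known facts.

The first is the classical rank bound for inverses (see [8]). For $S\subseteq V$ and $\bar S=V\setminus S$,
$$\operatorname{rank}W^{-1}[\bar S,S]=\operatorname{rank}W[\bar S,S]\le|\partial S|.\tag{1}$$
The equality holds because $W$ maps the kernel of $W[\bar S,S]$ bijectively onto the kernel of $W^{-1}[\bar S,S]$.

For the second, let $T$ be a spanning tree. Put $\operatorname{cut}_T(e)=|\partial S_{ij}|$ if $e=\{i,j\}\in T$, and $\operatorname{cut}_T(e)=0$ otherwise. Every connected graph has a distribution on spanning trees such that
$$\mathbb E\operatorname{cut}_T(e)\le\alpha\quad\text{for all }e\in E,\qquad\alpha=O(\log^2n).\tag{2}$$
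This follows from the low-stretch trees of [1] by Räcke's equivalence between stretch and congestion [19]; see [2, Theorem 6 and Section 4.5].

We also use an elementary inequality. If $\xi$ is a sum of independent random variables with values in $[0,1]$, then
$$\mathbb E\,2^\xi\le\exp(\mathbb E\xi),\tag{3}$$
because $2^x\le1+x$ on $[0,1]$.

**Lemma 2.** *Given $q$ pairs $(P,J)$, each with $\operatorname{rank}W^{-1}[P,J]\le s$, one can assign them spanning trees so that the total load on each register is at most $2q\alpha+2s\log n$.*

*Proof.* Draw the trees independently from the distribution in (2). By (1), a task with tree $T$ has load at most $\min(s,\operatorname{cut}_T(e))$ on each register of the link $e$. Let $\xi_e$ be the sum of these $q$ bounds, divided by $s$. By (3), $\mathbb E\,2^{\xi_e}\le4^{q\alpha/s}$. Hence $\xi_e>2q\alpha/s+2\log n$ with probability at most $n^{-2}$. There are fewer than $n^2$ links. ∎

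**Theorem 1.** *Every system on a connected network has a linear algorithm of width $O(\sqrt n\log^2n)$ with $g_i=g_i^*$ at every node. The optimal bounds hold after $n$ rounds.*

*Proof.* Let $s=\lceil\sqrt n\rceil$, and partition $V$ into at most $s$ sets $J$ of size at most $s$. Apply Lemma 2 to the pairs $(V,J)$, and Lemma 1 to the resulting plan. ∎

Theorem 1 assumes neither diagonal dominance nor a bound on the degrees.

## 5 Analysis of Arbitrary Linear Algorithms

The lower bound has three parts. We first show that an algorithm of small width and small gain splits a block of $W^{-1}$ into low-rank matrices with little cancellation. We then find a matrix that has no such splitting. Finally we place it inside the inverse of a sparse system.

### 5.1 Freezing a Cut

**Lemma 3.** *Let $X$, $Y$ and $\{c_1,\dots,c_m\}$ be disjoint node sets. Suppose every path from $Y$ to $X$ meets some $c_k$, and every $c_k$ has degree at most four. Consider a linear algorithm of width $d$ with finite gains on $X$. Then $W^{-1}[X,Y]=\sum_{k=1}^m\Phi_k$, where $\operatorname{rank}\Phi_k\le4d$ and, for all $x\in X$,*
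$$g_x\ \ge\ \sum_{j\notin Y}|W^{-1}[x,j]|+\sum_{k=1}^m\sum_{y\in Y}|\Phi_k[x,y]|.\tag{4}$$

*Proof.* We use only runs in which the nodes execute whole iterations of their loops, one node at a time. Let $z_i$ consist of the variables and outgoing registers of node $i$. An iteration with input $v_i$ replaces $z_i$ by a linear function $f_i(z,v_i)$. This function depends on the other nodes only through the registers that $i$ reads.

An *$S$-pass* executes one iteration of each node of $S$, in a fixed order. With the input and $z_{\bar S}$ held fixed, it is an affine map of $z_S$. Let $P_S$ be its linear part.

*Claim.* The spectral radius of $P_S$ is less than 1.

Suppose $\ell P_S=\omega\ell$, with $\ell\ne0$ and $|\omega|\ge1$. Take zero inputs, and start with $\zeta=\ell z_S\ne0$. While $z_{\bar S}$ is fixed, a pass maps $\zeta$ to $\omega\zeta+b$ for a constant $b$. The orbit is $\zeta+tb$ if $\omega=1$, and otherwise has the form $\zeta^*+\omega^t(\zeta-\zeta^*)$. In both cases it is unbounded or returns arbitrarily close to $\zeta$.

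In stage $k=1,2,\dots$, we can therefore run a positive number of passes that leaves $|\zeta|$ at least $1-2^{-k}$ times its previous value. We then run each node outside $S$ once, which does not change $\zeta$. The run is fair, and $\zeta$ does not tend to zero because $\prod_k(1-2^{-k})>0$. This contradicts Definition 1 and proves the claim.

Call $z$ an *$S$-equilibrium* for $v$ if $z_i=f_i(z,v_i)$ for all $i\in S$. A pass updates each $z_i$ once, so these are exactly its fixed points. By the claim, there is a unique $S$-equilibrium for each $v$ and $z_{\bar S}$, and repeated passes converge to it.

Let $S_k=V\setminus\{c_1,\dots,c_k\}$. Let $\Theta_kv$ be the $S_k$-equilibrium for $v$ that is zero outside $S_k$. It is linear in $v$. For $v$ supported on $Y$, let $\Gamma_kv$ be the vector of outputs on $X$ in $\Theta_kv$.

Since the gains are finite, the outputs on $X$ in $\Theta_0v$ agree with $W^{-1}v$ for every $v$. In particular $\Gamma_0=W^{-1}[X,Y]$. Also $\Gamma_m=0$: if we run $S_m$-passes from the zero configuration, the components of $G[S_m]$ that meet $X$ have zero input and stay zero. Thus the matrices
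$$\Phi_k=\Gamma_{k-1}-\Gamma_k$$
sum to $W^{-1}[X,Y]$.

Suppose the outgoing registers of $c_k$ vanish in $\Theta_{k-1}v$. Setting $z_{c_k}$ to zero then leaves an $S_k$-equilibrium, which must be $\Theta_kv$. Hence $\Phi_kv=0$. The supposition consists of at most $4d$ linear conditions on $v$, so $\operatorname{rank}\Phi_k\le4d$.

Now fix $x\in X$. Let $w$ be the sign pattern of row $x$ of $W^{-1}$ outside $Y$, and zero on $Y$. Let $v^k$, supported on $Y$, be the sign pattern of row $x$ of $\Phi_k$. Put $v^0=v^{m+1}=0$.

Run $m+1$ phases, where phase $k$ consists of $t$ passes over $S_{k-1}$ with input $w+v^k$. From any starting configuration, as $t\to\infty$, the configuration after phase $k$ tends to
$$\Theta_0w+\sum_{j=1}^k\Theta_{j-1}(v^j-v^{j-1}).$$
This follows by induction on $k$. The displayed configuration is an $S_{k-1}$-equilibrium for $w+v^k$, and it agrees with the preceding one outside $S_{k-1}$.

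After the last phase, $O_x$ therefore tends to
$$(W^{-1}w)_x+\sum_{j=1}^{m+1}\big(\Gamma_{j-1}(v^j-v^{j-1})\big)_x=(W^{-1}w)_x+\sum_{k=1}^m(\Phi_kv^k)_x,$$
which is the right side of (4). Repeat the $m+1$ phases forever, choosing $t$ large enough each time for the error to tend to zero. Phase 1 activates every node, so the run is fair. Its input is 1-bounded around $0$, and (4) follows. ∎

### 5.2 A Matrix That Requires Cancellation

Let $N$ be a large power of 4, and put $m=\sqrt N$ and $L=\log N$. Let $H$ be the $N\times N$ Walsh–Hadamard matrix, with entries $\pm1$.

We use the restricted isometry theorem of Rudelson and Vershynin [20], in the form of [13, Theorem 12.31]. Let $F$ consist of $m$ independent uniform rows of $H$, divided by $\sqrt m$. There is an absolute constant $c>0$ such that, with probability $1-o(1)$,
$$\|Fz\|_2^2\le2\|z\|_2^2\quad\text{for all $z$ with at most }r=\lfloor cm/L^4\rfloor\text{ nonzero entries}.\tag{5}$$
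The rows are distinct with probability at least $1/2$. Fix an $F$ with distinct rows that satisfies (5). Then $FF^\top=m\,\mathrm{Id}$. Our matrix is
$$Z=F^\top\Xi F$$
for a suitable $\Xi\in\{\pm1\}^{m\times m}$. For every choice of $\Xi$, its Frobenius norm is $\|Z\|_F=N$.

For an $N\times N$ matrix $\Phi$, let $|\Phi|_1$ be the sum of the absolute values of its entries. Let $\nu(\Phi)$ be the largest $\ell_1$-norm of a row or column. Call $\Phi$ *small* if it has at most $r$ nonzero rows and at most $r$ nonzero columns.

The next lemma describes a low-rank matrix by a few sparse rows and columns. Golovnev, Regev and Weinstein [15] count sparse low-rank matrices in this way. We need an approximate version, and obtain it from the sampling method of Drineas, Mahoney and Muthukrishnan [11].

**Lemma 4.** *For all integers $d,s\ge1$ there is a family $\mathcal N_{d,s}$ of $\exp(O(dsL^3))$ matrices with the following property. If $\Phi$ is small, $\operatorname{rank}\Phi\le d$ and $\nu(\Phi)\le1$, then some $\Psi\in\mathcal N_{d,s}$ vanishes on the zero rows and columns of $\Phi$ and satisfies $\|\Phi-\Psi\|_F\le5\sqrt{r/s}$.*

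*Proof.* We first prove the sampling statement in the form that we need.

*Claim.* Let the columns of $U$ be an orthonormal basis of a subspace of $\mathbb R^N$ of dimension at most $k$, where $k\ge1$. Let $\Lambda$ have $N$ rows, and put $\Lambda^\perp=\Lambda-UU^\top\Lambda$. There is a diagonal matrix $D$ with $O(kL)$ nonzero entries, all in $\{N/j:j=1,\dots,N\}$, such that $\Pi=U(U^\top DU)^{-1}U^\top D$ is defined and
$$\|\Lambda-\Pi\Lambda\|_F\le2\|\Lambda^\perp\|_F.$$

Note that $\Pi$ depends only on $D$ and the subspace. For the zero subspace we take $\Pi=0$.

Let $\lambda=16L$, and let $U_x$ be row $x$ of $U$. Let $p_x$ be the least positive multiple of $1/N$ that is at least $\min(1,\lambda\|U_x\|_2^2)$. Independently set $D_{xx}=1/p_x$ with probability $p_x$, and $D_{xx}=0$ otherwise. Consider three events.

1. $D$ has at most $4(\lambda k+1)$ nonzero entries. This has probability at least $3/4$, since $\sum_xp_x\le\lambda k+1$.
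2. $U^\top DU\succeq\frac12\mathrm{Id}$. This matrix has mean $\mathrm{Id}$. After splitting the deterministic terms into pieces, it is a sum of independent positive semidefinite matrices of norm at most $1/\lambda$. For such a sum, the matrix Chernoff bound [21, Theorem 1.1] gives failure probability at most $Ne^{-\lambda/8}=o(1)$.
3. $\|U^\top D\Lambda^\perp\|_F\le\frac12\|\Lambda^\perp\|_F$. This has probability $1-o(1)$ by Markov's inequality, because $U^\top\Lambda^\perp=0$ gives
$$\mathbb E\|U^\top D\Lambda^\perp\|_F^2=\sum_x(1/p_x-1)\|U_x\|_2^2\|\Lambda^\perp_x\|_2^2\le\|\Lambda^\perp\|_F^2/\lambda.$$

Choose $D$ for which all three hold. The claim follows from
$$\Lambda-\Pi\Lambda=\Lambda^\perp-U(U^\top DU)^{-1}U^\top D\Lambda^\perp.$$

Now round the entries of $\Phi$ toward zero to multiples of $1/s$, obtaining $\Phi'$. Since $|\Phi|_1\le r$, the error $\eta=\|\Phi-\Phi'\|_F$ satisfies $\eta^2\le r/s$. Each row or column of $\Phi'$ is a sum of $s$ vectors from $\{0,\pm e_1/s,\dots,\pm e_N/s\}$. It thus has at most $(2N+1)^s$ possible values.

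Apply the claim to the row space of $\Phi$ and $\Lambda=\Phi'^\top$, where $\|\Lambda^\perp\|_F\le\eta$. The matrix $\Phi'\Pi^\top$ is within $2\eta$ of $\Phi'$. Its columns lie in the span $\mathcal E$ of the $O(dL)$ columns of $\Phi'$ selected by $D$.

Apply the claim again, to $\mathcal E$ and $\Lambda=\Phi'$. We obtain $D'$, with $O(dL^2)$ nonzero entries, and a matrix $\Psi=\Pi'\Phi'$ within $4\eta$ of $\Phi'$. Hence $\|\Phi-\Psi\|_F\le5\eta$. The columns of $\Psi$ are combinations of columns of $\Phi'$, and its rows are combinations of rows of $\Phi'$. So $\Psi$ vanishes where required.

Finally, $\Psi$ is determined by the $O(dL)$ columns that span $\mathcal E$, by $D'$, and by the $O(dL^2)$ rows of $\Phi'$ that $D'$ selects. These data have $\exp(O(dsL^3))$ possible values. ∎

**Lemma 5.** *There is a choice of $\Xi$ such that all entries of $Z$ have absolute value at most $2\sqrt L$, and the following holds for every $d\ge1$. If $Z=\sum_{k=1}^m\Phi_k$ and each $\Phi_k$ has rank at most $d$, then*
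$$\sum_k|\Phi_k|_1=\Omega\big(N^2\sqrt{m/d}\,/L^{13/2}\big).$$

*Proof.* We may assume $d\le N$. Choose $\Xi$ uniformly at random. Each entry of $Z$ is a sum of $m^2$ independent terms $\pm1/m$. By Hoeffding's inequality, the bound on the entries fails with probability at most $2N^2e^{-2L}=o(1)$.

Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, so that $\langle Z,\Psi\rangle=\langle\Xi,F\Psi F^\top\rangle$. If $\Psi$ is small, (5) gives $\|F\Psi F^\top\|_F\le2\|\Psi\|_F$, and hence
$$\Pr\big[\,|\langle Z,\Psi\rangle|>t\|\Psi\|_F\,\big]\le2e^{-t^2/8}.$$

Put $\mathcal N_{d,1/2}=\{0\}$. By a union bound, for a large constant $C$, with probability $1-o(1)$ we have
$$|\langle Z,\Psi\rangle|\le C\sqrt{dsL^3}\,\|\Psi\|_F\tag{6}$$
for all $d\le N$, all $s\in\{1,2,4,\dots,N\}$, and all small $\Psi$ that are the difference of a member of $\mathcal N_{d,s}$ and a member of $\mathcal N_{d,s/2}$. Fix a $\Xi$ that satisfies (6) and the bound on the entries.

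*Small matrices.* We use a standard chaining argument. Let $\Phi$ be as in Lemma 4, let $\Psi_s\in\mathcal N_{d,s}$ be its approximations, and put $\Psi_{1/2}=0$. Each difference $\Psi_s-\Psi_{s/2}$ is small and has Frobenius norm $O(\sqrt{r/s})$. For $s=1$ this uses $\|\Phi\|_F\le\sqrt r$.

By (6), each of these $L+1$ differences contributes $O(\sqrt{drL^3})$ to $\langle Z,\Phi\rangle$. The remainder $\Phi-\Psi_N$ is small, so by Cauchy–Schwarz it contributes at most $2r\sqrt L\cdot5\sqrt{r/N}\le10\sqrt{rL}$. By scaling, every small $\Phi$ of rank at most $d$ satisfies
$$\langle Z,\Phi\rangle\le O(L^{5/2}\sqrt{dr})\,\nu(\Phi).\tag{7}$$

*Arbitrary matrices.* Let $\Phi\ne0$ have rank at most $d$, and put
$$\mu(\Phi)=\max\big(\nu(\Phi),\,|\Phi|_1/r\big).$$
Draw $r$ rows independently, with probabilities proportional to their $\ell_1$-norms. Rescale each drawn row to have $\ell_1$-norm $|\Phi|_1/r$, keep it in its position, and add up the results. This gives a matrix $\tilde\Phi$ of rank at most $d$ with $\mathbb E\tilde\Phi=\Phi$.

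The $\ell_1$-norm of a given row or column of $\tilde\Phi$ is a sum of independent terms in $[0,\mu(\Phi)]$, and its mean is at most $\mu(\Phi)$. By (3) and Jensen's inequality,
$$\mathbb E\,\nu(\tilde\Phi)\le\mu(\Phi)\log(2eN)\le(L+3)\mu(\Phi).$$
Also $\mu(\tilde\Phi)=\nu(\tilde\Phi)$, because $\tilde\Phi$ has at most $r$ nonzero rows.

Repeat the procedure on the columns of $\tilde\Phi$. The result is a small matrix of rank at most $d$, with mean $\Phi$ and with expected $\nu$ at most $(L+3)^2\mu(\Phi)$. Taking expectations in (7) gives
$$\langle Z,\Phi\rangle\le O(L^{9/2}\sqrt{dr})\,\mu(\Phi).\tag{8}$$

*Sums.* Let $Z=\sum_k\Phi_k$. Call a row or column *heavy* if, for some $k$, its $\ell_1$-norm in $\Phi_k$ exceeds $|\Phi_k|_1/r$. There are at most $mr$ heavy rows and at most $mr$ heavy columns.

Set all of them to zero in every $\Phi_k$. We obtain matrices $\Phi'_k$ of rank at most $d$ with $\mu(\Phi'_k)\le|\Phi_k|_1/r$. Their sum is $Z$ with at most $2mrN$ entries erased. Since $mr\le cN/L^4$, inequality (8) gives
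$$\frac{N^2}2\ \le\ N^2-8mrNL\ \le\ \sum_k\langle Z,\Phi'_k\rangle\ \le\ O\big(L^{9/2}\sqrt{d/r}\big)\sum_k|\Phi_k|_1.$$
Substituting $r=\Theta(m/L^4)$ completes the proof. ∎

### 5.3 The Network

Fix $Z$ as in Lemma 5.

**Definition 4.** A **circuit for $\beta Z$**, where $\beta>0$, is a weighted acyclic digraph with these properties:

- Its underlying graph is connected and has maximum degree at most four.
- It has a set $Y$ of $N$ *sources* without predecessors, and a set $X$ of $N$ *sinks* without successors.
- Some $m$ other nodes separate $Y$ from $X$ in the underlying graph.
- If the sources hold $v$ and every other node holds the weighted sum of its predecessors, then the sinks hold $\beta Zv$. An empty sum is zero.

Let $B$ be the weight matrix of such a circuit. Let $A$ be diagonal, with entries 1 on $Y$ and $\varepsilon\in(0,1)$ elsewhere. Let $A'$ be the same, but with entries 1 on $X$ as well. Define two systems on the underlying graph:
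$$W=A^{-1}(\mathrm{Id}-B),\qquad W'=A'^{-1}(\mathrm{Id}-B).$$
Since $B$ is nilpotent, their inverses are $\sum_kB^kA$ and $\sum_kB^kA'$. Both have $\beta Z$ as their $[X,Y]$ block. An algorithm may use every link in both directions.

**Lemma 6.** *Let $b=3\beta N\sqrt L$, and let $\varepsilon$ be sufficiently small. For every $d\ge1$ the following hold with some $\kappa=\Omega(\sqrt{m/d}\,/L^7)$.*

1. *In $W$, every sink has $g^*_x\le b$. Every linear algorithm of width $d$ has a sink with $g_x\ge\kappa b$.*
2. *Suppose $\|B\|_\infty<1$. Then $W$ and $W'$ are normalized diagonally dominant. A linear algorithm of width $d$ attains the minimal radius for $W'$ only if $\kappa\le1$.*

*Proof.* Each row of $\beta Z$ has $\ell_1$-norm at most $2\beta N\sqrt L$. So for small $\varepsilon$, every sink has $g_x^*\le b$ in $W$, and $g_x^*\le1+b$ in $W'$.

We may assume that the gains on $X$ are finite. Apply Lemma 3, and then Lemma 5 with rank $4d$. Averaging over the $N$ sinks, we find one for which the double sum in (4) is at least $\kappa b$. This proves part 1.

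For $W'$, the first sum in (4) contains $W'^{-1}[x,x]=1$, so some sink has $g_x\ge1+\kappa b$. Take $\varepsilon\le1-\|B\|_\infty$. By induction along the arcs, every node outside $X$ has $g_i^*\le1$. Hence $\|W'^{-1}\|_\infty\le1+b$, which proves part 2. ∎

**Theorem 2.** *Fix $\gamma>0$. For infinitely many $n$ there is a system $W$ on a network of maximum degree four, with $\|A\|_\infty\le1$ and $\|B\|_\infty=\gamma$, that has the following properties.*

*(a) On an input that is $\delta$-bounded around $v$, synchronous SS-Iterative satisfies $|O_i-(W^{-1}v)_i|\le g_i^*\delta$ at every node after $O(\log n)$ rounds.*

*(b) For every $d\ge1$, every asynchronous linear algorithm of width $d$ has a node with*
$$g_i\ \ge\ \frac{n^{1/4}}{\sqrt d\,\log^8n}\;g_i^*.$$

*(c) If $\gamma>1$, then (b) holds with $\|W^{-1}\|_\infty$ in place of $g_i^*$.*

*Proof.* We build a layered circuit from four parts.

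1. The sources form the first layer of a butterfly of depth $L$, with weights $\pm\frac12$, which computes $Hv/N$. The $m$ nodes of its last layer that correspond to the rows of $F$ hold $\sqrt mFv/N$. They will be the separating nodes.
2. Each separating node is copied to $m$ leaves by a binary tree with weights 1. There are also $m$ binary averaging trees, each with $m$ leaves and weights $\frac12$. Leaf $i$ of copying tree $j$ feeds leaf $j$ of averaging tree $i$ with weight $\Xi_{ij}$. This part applies $\Xi/m$.
3. The roots of the averaging trees lie in the first layer of a second butterfly, at the positions of the rows of $F$. The other nodes of that layer hold zero. Since $H$ is symmetric, this part applies $\sqrt mF^\top/N$.
4. Each output of the second butterfly starts a path of $\tau$ arcs of weight 1, which ends at a sink. We take $\tau=0$ if $\gamma\le1$, and $\tau=\lceil L/\log\gamma\rceil$ otherwise.

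The layers are numbered from $0$ to $h=3L+1+\tau$, and every arc goes from one layer to the next. The circuit computes $Z/N^2$. At each node with predecessors, the absolute values of the incoming weights sum to 1.

Multiply all weights by $\gamma$. We obtain a circuit for $\beta Z$ with $\beta=\gamma^h/N^2$ and $\|B\|_\infty=\gamma$. It has $n=\Theta(NL)$ nodes, with constants depending on $\gamma$.

Since $B^{h+1}=0$, after $h+1$ rounds SS-Iterative outputs $\sum_{k=0}^hB^kAI(t-k)$. The circuit is layered, so each entry is nonzero in at most one of the matrices $B^kA$. This proves (a).

For large $n$, the number $\kappa$ of Lemma 6 satisfies
$$\kappa=\Omega\Big(\frac{n^{1/4}}{\sqrt d\,L^{29/4}}\Big)\ \ge\ \frac{n^{1/4}}{\sqrt d\log^8n}.\tag{9}$$
Part 1 of that lemma gives (b).

For (c), it suffices to show $g_i^*\le b=3\gamma^h\sqrt L/N$ at every node. A node in a layer up to $3L+1$ has $g_i^*\le\gamma^{3L+1}+O(\varepsilon)$, and $\gamma^{3L+1}\le\gamma^h/N$ by the choice of $\tau$. A node on a final path has $g_i^*\le2\gamma^h\sqrt L/N+O(\varepsilon)$. Both bounds are less than $b$ for small $\varepsilon$. ∎

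*Remark 2.* Part (c) fails for every fixed $\gamma<1$. Read Async-SS-Iterative as publishing only completed sums in $O_i$. Theorem 2 of [17], applied to the normalized system $\|A\|_\infty W$, bounds its gains by $\|A\|_\infty/(1-\gamma)$. Since $A=(\mathrm{Id}-B)W^{-1}$, this is at most $\frac{1+\gamma}{1-\gamma}\|W^{-1}\|_\infty$.

Attaining the minimal radius exactly is expensive even under diagonal dominance.

**Theorem 3.** *For infinitely many $n$ there is a normalized diagonally dominant system, on a network of maximum degree four, for which every asynchronous linear algorithm that attains the minimal radius has width at least $\sqrt n/\log^{16}n$.*

*Proof.* Take $W'$ for the circuit of Theorem 2 with $\gamma=1/2$. Apply part 2 of Lemma 6 and inequality (9). ∎

## 6 Extension to Planar Networks

Sensors are often deployed on a surface. For planar networks of bounded degree, both bounds drop to $n^{1/3}$.

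We use two separator theorems.

- *Lipton and Tarjan* [18]. A planar graph on $k$ nodes has $O(\sqrt k)$ nodes whose removal leaves components of at most $2k/3$ nodes.
- *Frederickson* [14]. For $1\le\rho\le n$, the edges of an $n$-node planar graph can be divided into $O(n/\rho)$ regions of $O(\rho)$ nodes each. Each region has $O(\sqrt\rho)$ *boundary nodes*, that is, nodes shared with other regions.

**Theorem 4.** *Every system on a connected planar network of bounded degree has a linear algorithm of width $O(n^{1/3}\log^2n)$ with $g_i=g_i^*$ at every node.*

*Proof.* Let $s=\lceil n^{1/3}\rceil$, and take Frederickson's division with $\rho=s^2$. A *piece* is either a single boundary node, or a component that remains when all boundary nodes are deleted. The pieces are connected and partition $V$. Each piece $K$ has $|K|=O(s^2)$ and $|\partial K|=O(s)$. Every link between two pieces touches a boundary node, so $\sum_K|\partial K|=O(s^2)$.

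Walk around a spanning tree, using each of its edges twice, and list the pieces in order of first visit. Cut the list into $O(s)$ consecutive groups, each with $\sum|\partial K|=O(s)$.

Let $J$ be the union of a group. Let $G_J$ consist of $G[J]$ and the part of the walk between the first visits to the first and last pieces of the group. Each $G_J$ is connected, and a link belongs to at most three of these graphs.

The plan has three kinds of tasks. In each case we bound ranks by (1).

*Between groups.* There are $O(s)$ pairs $(V\setminus J,J)$, each of rank $O(s)$. Lemma 2 assigns them trees with total load $O(s\log^2n)$.

*Between pieces of a group.* For each piece $K\subseteq J$, use the pair $(J\setminus K,K)$ with a spanning tree of $G_J$. The ranks within a group sum to $O(s)$, so the total load is $O(s)$.

*Within pieces.* Split each piece recursively. If $K$ is connected and $|K|\ge2$, its children are the single nodes of a Lipton–Tarjan separator of $G[K]$, and the remaining components. For each child $K'$, use the pair $(K\setminus K',K')$ with a spanning tree of $G[K]$. These tasks have total rank at most
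$$\sum_{K'}|\partial K'|\le|\partial K|+O(\sqrt{|K|}).$$
The sizes start at $O(s^2)$ and decrease geometrically, so this bound is $O(s)$ at every depth. Sets of equal depth are disjoint, and there are $O(\log n)$ depths. The total load is $O(s\log n)$.

Every ordered pair of distinct nodes belongs to exactly one task, at the stage that first separates the two nodes. Lemma 1 completes the proof. ∎

**Theorem 5.** *For infinitely many $n$ there are normalized diagonally dominant systems $W$ and $W'$, on a planar network of maximum degree four, with the following properties. Every asynchronous linear algorithm of width $d\ge1$ for $W$ has a node with*
$$g_i\ge\frac{n^{1/6}}{\sqrt d\log^8n}\,g_i^*.$$
*Every asynchronous linear algorithm that attains the minimal radius for $W'$ has width at least $n^{1/3}/\log^{16}n$.*

*Proof.* Draw $m$ horizontal wires directed east and $2N$ vertical wires directed south. The first $N$ vertical wires start at the sources, and all other wires start with the value zero. The last $N$ vertical wires end at the sinks.

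Where the wire of source $y$ crosses horizontal wire $i$, add $(\Xi F)_{iy}$ times the vertical value to the horizontal value. The horizontal wires then carry $\Xi Fv$. Where the wire of sink $x$ crosses horizontal wire $i$, add $F_{ix}$ times the horizontal value to the vertical value. The sinks receive $Zv$.

To turn this drawing into a planar circuit, place a node on every wire segment and at every crossing. The crossing node holds the sum of its west and north neighbors. The east neighbor has arcs from the crossing node and from the north neighbor. The south neighbor has arcs from the crossing node and from the west neighbor.

Suitable weights realize any linear map from the west and north values to the east and south values. The graph is planar and has maximum degree four. The $m$ horizontal segments in the middle separate the sources from the sinks.

Assign integer levels that increase along arcs, with all sources at level $0$ and all sinks at a common level $h$. Multiply the weight of an arc from level $\ell$ to level $\ell'$ by $\theta^{\ell'-\ell}$. For small $\theta>0$, this gives a circuit for $\theta^hZ$ with $\|B\|_\infty<1$.

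The circuit has $n=\Theta(Nm)=\Theta(m^3)$ nodes. For large $n$, Lemma 6 therefore holds with $\kappa\ge n^{1/6}/(\sqrt d\log^8n)$, which gives both statements. ∎

## 7 Discussion

We have determined, up to polylogarithmic factors, the worst-case width at which an asynchronous linear iteration attains the minimal radius. The synchronous and asynchronous guarantees of [17] have the same form. Theorem 2 shows that the best radii of linear algorithms of width one in the two models can nevertheless differ by a factor of $n^{1/4-o(1)}$.

The results have limits. SS-Trees assumes exact real arithmetic and precomputed coefficients, and we have not tried to reduce its local work. The lower bounds are asymptotic, with unoptimized powers of $\log n$. They also depend on linearity. A self-stabilizing synchronizer [10] compares counters, so simulating SS-Iterative with one falls outside Definition 1.

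Our hard systems are triangular, and we do not know the worst-case width for symmetric systems. We also do not know whether the trade-off in Theorem 2 is tight when $d$ is polynomially smaller than $\sqrt n$.

### 7.1 Relation to Rank-Structured Matrices

Inequality (1) is the graph-induced rank structure of [8], and a single task is a tree quasi-separable representation in the sense of [16]. The new step in Theorem 1 is to split the columns into $\sqrt n$ groups and give each group its own tree. The size of a group limits the load of any one tree, and (2) limits the average load.

### 7.2 Relation to Cancellation-Free Circuits

Some matrices have small circuits when cancellation is allowed, and require much larger circuits when it is forbidden [6, 12]. Those bounds concern acyclic circuits with scalar gates. A linear algorithm may have feedback, may cancel freely inside a node or a register, and may cancel elsewhere at the price of a larger gain. Lemma 3 reduces all such algorithms to sums of low-rank matrices, and Lemma 5 bounds from below the cancellation that those sums need.

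## References

1. I. Abraham, Y. Bartal, O. Neiman. Nearly tight low stretch spanning trees. FOCS 2008. arXiv:0808.2017.
2. R. Andersen, U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.
3. H. Avron, A. Druinsky, A. Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. arXiv:1304.6475.
4. D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.
5. D. Bickson, E. N. Hoch, H. Avissar, D. Dolev. Self-stabilizing numerical iterative computation. arXiv:0901.2682.
6. J. Boyar, M. Find. Cancellation-free circuits in unbounded and bounded depth. arXiv:1305.3041.
7. E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605.
8. S. Chandrasekaran, E. N. Epperly, N. Govindarajan. Graph-induced rank structures and their representations. arXiv:1911.05858.
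9. D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.
10. S. Dolev. *Self-Stabilization.* MIT Press, 2000.
11. P. Drineas, M. W. Mahoney, S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* 30, 2008.
12. M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, J. H. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513.
13. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
14. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.
15. A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. *IEEE Trans. Inf. Theory* 64, 2018.
16. N. Govindarajan, S. Chandrasekaran, P. Dewilde. Tree quasi-separable matrices: a simultaneous generalization of sequentially and hierarchically semi-separable representations. arXiv:2402.13381.
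17. E. N. Hoch, D. Bickson, D. Dolev. Self-stabilizing numerical iterative computation. SSS 2008. arXiv:0811.3176.
18. R. J. Lipton, R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.
19. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
20. M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
21. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
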